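# An Elementary Proof of the Guarantees for Continuous-Variable Cross-Platform Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two separated laboratories can compare bosonic states by estimating their inner product from local measurement records. For states of bounded mean energy, Wang proved copy bounds for three protocols, based on displaced parity, Haar measurements and homodyne shadows. Two of these bounds rest on substantial outside results: the variance analysis of the finite-dimensional Haar protocol, and asymptotic estimates for homodyne pattern functions. We prove all three bounds, for the same protocols, without either result. An inclusion between two symmetric subspaces replaces the first, and a commutation relation applied three times replaces the second. All constants are explicit, and the exponent $7m/3$ in the $m$-mode homodyne bound improves to $2m$.

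## I. Introduction

When the outputs of two quantum devices cannot be predicted classically, one can still ask how well they agree [2]. In distributed inner product estimation (DIPE), the owners of the devices estimate $\operatorname{Tr}(\rho\sigma)$ without exchanging quantum systems. Wang [1] studied the continuous-variable version, CV-DIPE, under a mean energy constraint. The main result of that paper consists of three worst-case guarantees, one for each protocol [1, Cor. 4, Props. 5 and 6].

The parity guarantee has a short direct proof in Ref. [1], but the other two import their hardest steps. The Haar guarantee invokes the theorem of Anshu, Landau and Liu [3], whose variance analysis evaluates Haar moments up to fourth order. A recent treatment of the case $\rho=\sigma$ also expands these moments as sums over permutations [4]. The homodyne guarantee invokes norm bounds from Gandhari *et al.* [5], which go back to Gill and Guţă [6]. Those bounds come from Airy asymptotics for regular and irregular oscillator wave functions near their turning points; see also Ref. [7]. Tang *et al.* [8] analyze a different protocol, with shared homodyne phases. Senge [9] reports a sharper copy bound obtained from a cutoff on total photon number.

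**Contributions.** We prove the three guarantees from first principles, as Theorems 2, 6 and 8. Two observations remove the imported results.

1. Given one vector $u$ of a Haar basis, each other vector is uniform in $u^\perp$. The symmetric subspace of $u^\perp\otimes u^\perp$ lies inside the full symmetric subspace. This inclusion controls the correlations between basis vectors, so no fourth moment has to be expanded.
2. The relation $[a,D(\beta)]=\beta D(\beta)$ forces a displacement operator with a Fock cutoff to decay like $|\beta|^{-3}$. This bounds a whole homodyne snapshot at once, so no individual pattern function has to be estimated.

For parity we keep Wang's strategy and derive its moment bound from the ordinary Plancherel theorem. Beyond textbook analysis and probability, the proofs use only the standard formula (B1) for a random unit vector.

**Organization.** Secs. II–IV give the protocols and their guarantees. Sec. V compares the proofs with earlier ones, and Sec. VI closes with an open question. Appendices A–C contain the complete proofs.

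## II. Guarantee for Coordinated Displaced Parity

### A. The estimation task

Consider $m$ modes with annihilation operators $a_j=(\hat x_j+i\hat p_j)/\sqrt2$ and total photon number $\hat\nu=\sum_j a_j^\dagger a_j$. For $E\ge 1/2$, let $\mathcal C_{m,E}$ be the set of states $\tau$ with
$$
\operatorname{Tr}(H\tau)\le mE,\qquad H=\hat\nu+\frac m2=\frac{|\hat x|^2+|\hat p|^2}{2}.
$$
Alice has $N$ copies of $\rho$ and Bob has $N$ copies of $\sigma$. They may use local operations, shared randomness and classical messages. Fix $\varepsilon,\delta\in(0,1)$. We call a protocol *$(\varepsilon,\delta)$-accurate* if its output $\hat s$ satisfies
$$
\mathbb P\big(|\hat s-\operatorname{Tr}(\rho\sigma)|>\varepsilon\big)\le\delta
\qquad\text{for all }\rho,\sigma\in\mathcal C_{m,E}.
$$
Throughout, $\|\cdot\|$ denotes the operator norm.

### B. Truncation in phase space

For $\alpha\in\mathbb C^m$, let $D(\alpha)=\exp\sum_j(\alpha_ja_j^\dagger-\bar\alpha_ja_j)$. Let $\Pi=(-1)^{\hat\nu}$. The displaced parity
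$$
\Pi_\alpha=D(\alpha)\Pi D(\alpha)^\dagger=D(2\alpha)\Pi
$$
is an observable with outcomes $\pm1$. For a trace-class operator $A$, put
$$
w_A(\alpha)=\operatorname{Tr}(A\Pi_\alpha),\qquad d\mu=(4/\pi)^m\,d^{2m}\alpha .
$$
Thus $(2/\pi)^m w_A$ is the Wigner function of $A$. The inner product truncated to the ball $B_R=\{|\alpha|\le R\}$ is
$$
\mathcal T_R=\int_{B_R}w_\rho w_\sigma\,d\mu .
$$

**Proposition 1.** *If $\rho,\sigma\in\mathcal C_{m,E}$ and $R>0$, then $|\operatorname{Tr}(\rho\sigma)-\mathcal T_R|\le mE/R^2$.*

### C. Protocol and guarantee

Write $M=\mu(B_R)=(4R^2)^m/m!$.

> **Algorithm 1 (displaced parity [1]).**
> 1. In each of $N$ rounds, draw a shared point $\alpha$ uniformly from $B_R$. Each party measures $\Pi_\alpha$ on one copy.
> 2. Return $\hat s$, equal to $M$ times the average product of the two outcomes.

**Theorem 2.** *For arbitrary states and all $R,\eta>0$, Algorithm 1 satisfies*
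$$
\mathbb P\big(|\hat s-\mathcal T_R|\ge\eta\big)\le 2e^{-N\eta^2/(2M^2)}. \tag{1}
$$
*With $R^2=2mE/\varepsilon$, it is $(\varepsilon,\delta)$-accurate whenever*
$$
N\ge\frac{8}{\varepsilon^2}\Big(\frac{8eE}{\varepsilon}\Big)^{2m}\ln\frac2\delta .
$$

Proposition 1 and Theorem 2 are proved in Appendix A.

## III. Guarantee for Coordinated Haar Measurements

**Fock cutoff.** The remaining two protocols use
$$
L=\lceil 4mE/\varepsilon\rceil\le\Lambda:=1+4mE/\varepsilon .
$$
Let $P_L$ project onto the span of the Fock states with fewer than $L$ photons in every mode. It has rank $L^m$ and satisfies $L(1-P_L)\le\hat\nu$.

**Proposition 3.** *If $\rho,\sigma\in\mathcal C_{m,E}$, then*
$$
\big|\operatorname{Tr}(\rho\sigma)-\operatorname{Tr}(P_L\rho P_L\,P_L\sigma P_L)\big|\le 2mE/L\le\varepsilon/2 .
$$

**Inner products of sample means.** Both protocols take the inner product of two empirical averages. We use the usual variance bound for such statistics, which goes back to Hoeffding [10].

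**Lemma 4.** *Let $X,Y$ be independent bounded random vectors in a Euclidean space. Let $\bar X,\bar Y$ be averages of $n$ copies of each, with all copies independent. Then $\langle\bar X,\bar Y\rangle$ has mean $\langle\mathbb EX,\mathbb EY\rangle$, and*
$$
\operatorname{Var}\langle\bar X,\bar Y\rangle\le
\frac{\mathbb E\langle X,\mathbb EY\rangle^2+\mathbb E\langle\mathbb EX,Y\rangle^2}{n}
+\frac{\mathbb E\langle X,Y\rangle^2}{n^2}.
$$

**Collision estimator.** One round of the protocol of Ref. [3] works as follows. The parties draw a shared Haar random basis of $\mathbb C^d$ and each measure $n$ copies in it. From their outcomes $k_1,\dots,k_n$ and $\ell_1,\dots,\ell_n$ they compute
$$
Z=\frac{d+1}{n^2}\,\#\{(i,j):k_i=\ell_j\}-1 .
$$

**Proposition 5.** *For any states $\rho,\sigma$ on $\mathbb C^d$ with $d\ge2$,*
$$
\mathbb EZ=\operatorname{Tr}(\rho\sigma),\qquad
\operatorname{Var}Z\le\frac{28}{d}+\frac{12}{n}+\frac{3d}{n^2}.
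$$

Up to constants, this estimate is due to Anshu, Landau and Liu. Our contribution is its short proof. The next algorithm is that of Ref. [1], with the call to Ref. [3] written out.

> **Algorithm 2 (Haar measurements [1, 3]).**
> 1. Adjoin two orthonormal flag vectors, one for each party, to the range of $P_L$. The resulting dimension is $d=L^m+2$.
> 2. Each party measures $\{P_L,1-P_L\}$ on each copy. On the second outcome, it replaces the copy by its own flag.
> 3. Set $n=\min\{d,\lfloor\sqrt d/\varepsilon\rfloor\}$, $K=\lceil688\,d/(n\varepsilon)^2\rceil$ and $J=\lceil8\ln(1/\delta)\rceil$.
> 4. Run $J$ batches of $K$ independent rounds, ignoring any surplus copies. Return the median of the batch averages of $Z$.

**Theorem 6.** *Algorithm 2 has enough copies and is $(\varepsilon,\delta)$-accurate whenever*
$$
N\ge6000\,\max\Big\{\frac4{\varepsilon^2},\ \frac2\varepsilon\sqrt{2+\Lambda^m}\Big\}\ln\frac2\delta .
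$$

This is Prop. 5 of Ref. [1] with $C=6000$. Appendix B proves the four statements of this section.

## IV. Guarantee for Independent Homodyne Shadows

**Snapshots.** For one mode, let $\hat x_\theta=(ae^{-i\theta}+a^\dagger e^{i\theta})/\sqrt2$ and $P=\sum_{r<L}|r\rangle\langle r|$. Define the Hermitian operator
$$
F(x,\theta)=\frac12\int_{\mathbb R}|t|\,e^{-itx}\,Pe^{it\hat x_\theta}P\,dt. \tag{2}
$$
This is the standard kernel of homodyne tomography with a Fock cutoff. Its matrix elements are $e^{i(r-s)\theta}f_{rs}(x)$, where $f_{rs}$ are the pattern functions [11, 12]; see Ref. [13, Eqs. (3), (15)–(17)]. Hence $F$ is the snapshot used in Refs. [1, 5]. We need this fact only to identify the protocol, since the proofs work directly from Eq. (2).

To take a snapshot of an $m$-mode state $\tau$, draw independent uniform phases $\theta_j\in[0,\pi)$ and measure $\hat x_{\theta_j}$ on mode $j$. From the outcomes $x_j$, form
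$$
\hat\tau=\bigotimes_{j=1}^mF(x_j,\theta_j).
$$

**Proposition 7.** *The integral (2) converges absolutely, and*
$$
\|F(x,\theta)\|\le\frac12\int_{\mathbb R}|t|\,\|Pe^{it\hat x_\theta}P\|\,dt\le12(L+1). \tag{3}
$$
*Moreover, $\mathbb E\hat\tau=P_L\tau P_L$ for every $m$-mode state $\tau$.*

> **Algorithm 3 (homodyne shadows [1]).**
> 1. Alice and Bob independently take snapshots $\hat\rho_1,\dots,\hat\rho_N$ and $\hat\sigma_1,\dots,\hat\sigma_N$.
> 2. Return $\hat s=N^{-2}\sum_{i,j}\operatorname{Tr}(\hat\rho_i\hat\sigma_j)$.

**Theorem 8.** *Algorithm 3 is $(\varepsilon,\delta)$-accurate whenever*
$$
N\ge\frac2\delta\left[\frac{8\cdot576^m\Lambda^{2m}}{\varepsilon^2}+\frac{2\cdot576^m\Lambda^{3m}}{\varepsilon}\right].
$$

Since $\Lambda^{2m}\le\Lambda^{7m/3}$, this implies Prop. 6 of Ref. [1], with its unspecified constants taken as $C_1=C_2=576$. Appendix C proves Proposition 7 and Theorem 8.

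## V. Comparison of Proofs

The table lists what each step requires once the citations in Ref. [1] are followed to their sources.

| Step | Earlier argument | Present argument |
|---|---|---|
| Phase space bias | Wigner overlap identity and Wigner–Weyl correspondence [1] | One Plancherel identity, Eq. (A1) |
| Fock bias | Block decomposition and Hilbert–Schmidt estimates [1] | The swap commutes with $P_L\otimes P_L$ |
| Haar variance | Evaluation of fourth moments [3] | One inclusion of subspaces, Eq. (B3) |
| Snapshot mean | Cited reconstruction formula [5] | Eq. (A1) again |
| Snapshot norm | Turning point asymptotics [6], giving $O(L^{7/6})$ | Three commutators, giving $12(L+1)$ |

**The main savings are in the Haar variance and the snapshot norm.** These are the two estimates that Ref. [1] cites, and each now takes a few lines. The parity proof was already short, and we retain its second moment inequality and its use of Hoeffding's inequality.

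**Several ingredients are borrowed.** Bounding the error of a truncated SWAP test by the discarded probability is an idea used by Volkoff and Subaşı [14]. Haar averages over the orthogonal complement of a vector already occur in Ref. [3]. They are evaluated there, whereas we bound them by positivity. Characteristic functions are a standard tool for homodyne data [8, 11, 15]. The commutator argument is the operator form of proving Fourier decay by integration by parts.

## VI. Conclusions

All three guarantees for energy-constrained CV-DIPE follow from short arguments that need neither special function asymptotics nor expansions of fourth moments. Propositions 5 and 7 do not use the energy constraint, so they also apply to finite-dimensional DIPE and to other uses of homodyne shadows.

We have not addressed lower bounds. In particular, the term $\Lambda^{3m}/\varepsilon$ in Theorem 8 comes from bounding a trace by the rank times the operator norm, and we do not know its optimal exponent.

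## Appendix A: Coordinated Displaced Parity

### 1. Proof of Proposition 1

Write $\alpha=(q+ip)/\sqrt2$, so that $d\mu=(2/\pi)^m\,dq\,dp$. On wave functions,
$$
(\Pi_\alpha\psi)(x)=e^{2ip\cdot(x-q)}\psi(2q-x).
$$
A trace-class operator with position kernel $A(x,x')$ therefore has
$$
w_A(\alpha)=\int_{\mathbb R^m}A(q-y,q+y)\,e^{2ip\cdot y}\,dy .
$$
This is immediate in rank one and extends by the singular value decomposition. Apply Plancherel's theorem in $p$, which gives a factor $\pi^m$. Then substitute $x=q-y$ and $x'=q+y$, with $dx\,dx'=2^m\,dq\,dy$. For every measurable $f\ge0$ we obtain
$$
\int f(q)\,|w_A|^2\,d\mu=\iint f\Big(\frac{x+x'}2\Big)|A(x,x')|^2\,dx\,dx'. \tag{A1}
$$
Taking $f=1$ and polarizing gives
$$
\operatorname{Tr}(A^\dagger B)=\int\overline{w_A}\,w_B\,d\mu. \tag{A2}
$$

Now take $f(q)=|q|^2$ and $A=\tau\in\mathcal C_{m,E}$. Since $f$ is convex, $|\tau(x,x')|$ is symmetric and $\tau^2\le\tau$,
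$$
\int|q|^2w_\tau^2\,d\mu\le\iint|x|^2|\tau(x,x')|^2\,dx\,dx'
=\operatorname{Tr}(|\hat x|^2\tau^2)\le\operatorname{Tr}(|\hat x|^2\tau).
$$
Conjugating $\tau$ by the quarter turn $e^{i\pi\hat\nu/2}$ gives the same inequality for $p$ and $\hat p$. Averaging the two yields $\int|\alpha|^2w_\tau^2\,d\mu\le mE$. Hence, by (A2),
$$
|\operatorname{Tr}(\rho\sigma)-\mathcal T_R|
\le\int_{|\alpha|>R}|w_\rho w_\sigma|\,d\mu
\le\int\frac{|\alpha|^2}{R^2}\,\frac{w_\rho^2+w_\sigma^2}{2}\,d\mu
\le\frac{mE}{R^2}.\qquad\blacksquare
$$

### 2. Proof of Theorem 2

We use Hoeffding's inequality [16]: an average of $N$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $\eta$ or more with probability at most $e^{-2N\eta^2/\ell^2}$.

Given $\alpha$, the two outcomes are independent with means $w_\rho(\alpha)$ and $w_\sigma(\alpha)$. So $\hat s$ averages $N$ independent variables with values $\pm M$ and mean $\mathcal T_R$, which gives (1).

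For $R^2=2mE/\varepsilon$, the bias is at most $\varepsilon/2$ by Proposition 1. Also $M\le(8eE/\varepsilon)^m$, because $m!\ge(m/e)^m$. Taking $\eta=\varepsilon/2$ in (1) finishes the proof. $\blacksquare$

## Appendix B: Coordinated Haar Measurements

### 1. Proof of Proposition 3

Let $S$ swap the two systems, and let $G=1-P_L\otimes P_L$. The difference to be bounded equals $\operatorname{Tr}[(\rho\otimes\sigma)SG]$. Since $S$ commutes with the projector $G$, we have $-G\le SG\le G$. The absolute value of the difference is therefore at most
$$
\operatorname{Tr}[(\rho\otimes\sigma)G]\le\operatorname{Tr}[(\rho+\sigma)(1-P_L)]\le\frac{\operatorname{Tr}[(\rho+\sigma)\hat\nu]}{L}\le\frac{2mE}{L}.\qquad\blacksquare
$$

### 2. Proof of Lemma 4

The mean follows from independence. The variance is
$$
n^{-4}\sum_{i,j,i',j'}\operatorname{Cov}\big(\langle X_i,Y_j\rangle,\langle X_{i'},Y_{j'}\rangle\big).
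$$
Terms with $i\ne i'$ and $j\ne j'$ vanish. Every other covariance is at most the expected product, because the two factors have equal means.

There are at most $n^3$ terms with $i=i'$ and $j\ne j'$, each at most $\mathbb E\langle X,\mathbb EY\rangle^2$. Likewise, at most $n^3$ terms have $i\ne i'$ and $j=j'$, each at most $\mathbb E\langle\mathbb EX,Y\rangle^2$. The remaining $n^2$ terms are each at most $\mathbb E\langle X,Y\rangle^2$. $\blacksquare$

### 3. Proof of Proposition 5

Let $Q_k(V)$ project onto the symmetric subspace of $V^{\otimes k}$. A uniform unit vector $u$ in a complex Hilbert space $V$ of dimension $r$ satisfies [17]
$$
\mathbb E\,(|u\rangle\langle u|)^{\otimes k}=\binom{r+k-1}{k}^{-1}Q_k(V). \tag{B1}
$$
Let $u_1,\dots,u_d$ be the Haar basis, and put
$$
s=\operatorname{Tr}(\rho\sigma),\qquad
\rho_b=\langle u_b|\rho|u_b\rangle,\qquad
\sigma_b=\langle u_b|\sigma|u_b\rangle,\qquad
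g=\sum_b\rho_b\sigma_b .
$$
Since $Q_2(\mathbb C^d)=(1+S)/2$ and $Q_k\le1$, Eq. (B1) gives
$$
\mathbb E[\rho_b\sigma_b]=\frac{1+s}{d(d+1)},\qquad
\mathbb E[\rho_b^{\,i}\sigma_b^{\,j}]\le\binom{d+i+j-1}{i+j}^{-1}. \tag{B2}
$$
Given the basis, $Z$ has mean $(d+1)g-1$. Hence $\mathbb EZ=s$.

*Fluctuation of the basis.* Given $u_1$, the vector $u_2$ is uniform in $u_1^\perp$, and $Q_2(u_1^\perp)\le Q_2(\mathbb C^d)$. By (B1) with $r=d-1$,
$$
\mathbb E[\rho_2\sigma_2\mid u_1]
=\binom d2^{-1}\operatorname{Tr}\big[(\rho\otimes\sigma)\,Q_2(u_1^\perp)\big]
\le\frac{1+s}{d(d-1)}. \tag{B3}
$$
Since $\rho_1\sigma_1\ge0$, Eqs. (B2) and (B3) give
$$
\begin{aligned}
\mathbb E g^2&=d\,\mathbb E[\rho_1^2\sigma_1^2]+d(d-1)\,\mathbb E[\rho_1\sigma_1\rho_2\sigma_2]\\
&\le\frac{24}{(d+1)(d+2)(d+3)}+\frac{(1+s)^2}{d(d+1)}.
\end{aligned}
$$
Multiply by $(d+1)^2$ and subtract $[(d+1)\mathbb Eg]^2=(1+s)^2$. This leaves
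$$
\operatorname{Var}[(d+1)g]\le\frac{24}{d}+\frac{(1+s)^2}{d}\le\frac{28}{d}.
$$

*Fluctuation of the outcomes.* Fix the basis and encode each outcome as a standard basis vector of $\mathbb R^d$. Then $Z=(d+1)\langle\bar X,\bar Y\rangle-1$, so Lemma 4 gives
$$
\operatorname{Var}(Z\mid u_1,\dots,u_d)\le(d+1)^2\Big[\frac1n\sum_b(\rho_b\sigma_b^2+\rho_b^2\sigma_b)+\frac g{n^2}\Big].
$$
By (B2), the right side has mean at most
$$
\frac{12(d+1)}{(d+2)\,n}+\frac{2(d+1)}{n^2}\le\frac{12}n+\frac{3d}{n^2}.
$$
By the law of total variance, $\operatorname{Var}Z$ is at most the sum of the two contributions. $\blacksquare$

### 4. Proof of Theorem 6

The flags are orthogonal to each other and to the range of $P_L$. The states produced in step 2 therefore have inner product $s_L=\operatorname{Tr}(P_L\rho P_L\,P_L\sigma P_L)$. By Proposition 3, this is within $\varepsilon/2$ of $\operatorname{Tr}(\rho\sigma)$.

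Since $1\le n\le d$, Proposition 5 gives $\operatorname{Var}Z\le43d/n^2$. Each batch average thus has mean $s_L$ and variance at most $\varepsilon^2/16$. By Chebyshev's inequality, it misses $s_L$ by more than $\varepsilon/2$ with probability at most $1/4$. The median misses only if at least half of the batches do. By Hoeffding's inequality, this has probability at most $e^{-J/8}\le\delta$.

It remains to count copies. We have $J\le8\ln(2/\delta)$, and $K\le689\,d/(n\varepsilon)^2$ because $n\varepsilon\le\sqrt d$. Also $n\ge\min\{d,\sqrt d/(2\varepsilon)\}$. Hence
$$
JKn\le5512\,\max\Big\{\frac1{\varepsilon^2},\frac{2\sqrt d}{\varepsilon}\Big\}\ln\frac2\delta\le N,
$$
where the last step uses $d\le2+\Lambda^m$. $\blacksquare$

## Appendix C: Independent Homodyne Shadows

### 1. Proof of Proposition 7

*Norm.* For one mode, $e^{it\hat x_\theta}$ is the displacement $D=D(\beta)$ with $\beta=ite^{i\theta}/\sqrt2$. The relation $aD-Da=\beta D$ holds on the Schwartz space, which contains the Fock vectors and is preserved by $a$ and $D$. Applying it three times gives
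$$
\beta^3D=a^3D-3a^2Da+3aDa^2-Da^3. \tag{C1}
$$
For $0\le k\le3$, the action of the ladder operators on Fock vectors shows that
$$
\|a^kP\|^2\le\|(a^\dagger)^kP\|^2=L(L+1)\cdots(L+k-1)\le(L+1)^k .
$$
Multiply (C1) by $P$ on both sides. Since $D$ is unitary,
$$
\|Pa^{3-k}Da^kP\|\le\|(a^\dagger)^{3-k}P\|\,\|a^kP\|\le(L+1)^{3/2},
$$
and so $|\beta|^3\|PDP\|\le8(L+1)^{3/2}$. With $T=\sqrt{8(L+1)}$, it follows that
$$
\|Pe^{it\hat x_\theta}P\|\le\min\{1,(T/|t|)^3\}.
$$
This proves (3), because
$$
\int_0^\infty t\,\min\{1,(T/t)^3\}\,dt=\frac32T^2=12(L+1).
$$

*Mean.* Put $\beta_j=it_je^{i\theta_j}/\sqrt2$. Given the phases, the measured quadratures commute, so
$$
\mathbb E[e^{-it\cdot x}\mid\theta]=\overline{\operatorname{Tr}[\tau D(\beta)]}.
$$
The pair $(t_j,\theta_j)\in\mathbb R\times[0,\pi)$ forms signed polar coordinates for $\beta_j$, with $d^2\beta_j=\frac12|t_j|\,dt_j\,d\theta_j$. Let $B$ be any operator with $B=P_LBP_L$. Fubini's theorem, justified by (3), gives
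$$
\mathbb E\operatorname{Tr}(\hat\tau B)=\pi^{-m}\int\overline{\operatorname{Tr}[\tau D(\beta)]}\,\operatorname{Tr}[BD(\beta)]\,d^{2m}\beta .
$$
Substitute $\beta=2\alpha$ and use $\operatorname{Tr}[AD(2\alpha)]=w_{\Pi A}(\alpha)$. The right side becomes $\int\overline{w_{\Pi\tau}}\,w_{\Pi B}\,d\mu$, which equals $\operatorname{Tr}(\tau B)$ by (A2). Since $\hat\tau=P_L\hat\tau P_L$, we conclude that $\mathbb E\hat\tau=P_L\tau P_L$. $\blacksquare$

### 2. Proof of Theorem 8

By Proposition 7, every snapshot has operator norm at most $\kappa=(24L)^m$. Its rank is at most $L^m$, and its mean is positive with trace at most one. Therefore
$$
|\operatorname{Tr}(\hat\rho\,\mathbb E\hat\sigma)|\le\kappa,\qquad
|\operatorname{Tr}(\hat\sigma\,\mathbb E\hat\rho)|\le\kappa,\qquad
|\operatorname{Tr}(\hat\rho\hat\sigma)|\le L^m\kappa^2 .
$$
The hypothesis gives $N\ge16\kappa^2/(\delta\varepsilon^2)$ and $N\ge4L^m\kappa^2/(\delta\varepsilon)$. Apply Lemma 4 to Hermitian operators on the range of $P_L$, with the trace inner product:
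$$
\operatorname{Var}\hat s\le\frac{2\kappa^2}{N}+\frac{L^{2m}\kappa^4}{N^2}
\le\frac{\delta\varepsilon^2}{8}+\frac{\delta^2\varepsilon^2}{16}\le\frac{\delta\varepsilon^2}{4}.
$$
By Chebyshev's inequality, $|\hat s-\mathbb E\hat s|>\varepsilon/2$ has probability at most $\delta$. By Propositions 7 and 3, $\mathbb E\hat s$ is within $\varepsilon/2$ of $\operatorname{Tr}(\rho\sigma)$. $\blacksquare$
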